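# A Parabola Law for Instance-Wise Regret in Multi-Level Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $k$ arms, a known horizon $n\ge k$, and objectives ranked by priority. Rewards are 1-subgaussian with means in $[-1,1]$, and expected regret is measured against the lexicographically best arm. Earlier work trades off the worst cases of the individual regrets. We ask which regrets must occur together on one instance. For two objectives and any budget $m\in[\sqrt{kn},2n]$, we construct an algorithm that satisfies
$$R^{(2)}+c\,\frac{m}{kn}\big(R^{(1)}\big)^2\le Cm$$
on every instance, with universal constants $c,C>0$. Primary regret above the order $\sqrt{kn}$ is therefore always repaid by negative secondary regret. A lower bound shows that this quadratic rate of repayment is optimal up to a constant among algorithms with worst-case secondary regret $O(m)$. For any number of objectives, we then determine up to universal constants which worst-case values can be attained by all nonnegative weighted sums of the regrets simultaneously.

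## 1 Introduction

In a multi-level bandit, each pull returns $l$ rewards ranked by priority, and the learner has one regret for each. The primary regret is never negative. The others can be, since an arm that is slightly worse on the primary objective may be much better on another. A treatment that is marginally less effective but has far milder side effects is a typical example.

The manuscript *Multi-level regret minimization for multi-armed bandits* [MLR, 2020] summarizes an algorithm by the worst case of each regret, taken separately. For two objectives it shows that worst-case secondary regret $m$ forces worst-case primary regret of order $n/\sqrt m$, and it attains this trade-off within a factor $O(k\log(nk))$. It also argues that algorithms which control a weighted sum of the regrets cannot attain it.

That summary describes the smallest box containing the regret vectors of all instances. A box does not say whether the two worst cases occur together, or whether a primary loss buys anything. A rule that treats all arms within $\varepsilon$ of the best as tied can lose order $\varepsilon n$ on the primary objective even when the secondary objective is constant.

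We determine how far the box can be shrunk. With two objectives, the best boundary for primary regrets above the order $\sqrt{kn}$ is a parabola: a primary regret $x$ can be repaid by a secondary gain of order $mx^2/(kn)$, and no larger repayment can be guaranteed. The trade-off in [MLR, 2020] is the point where this parabola reaches the largest possible gain, which is of order $n$.

Attaining the parabola requires the optimal trade-off at every scale of the secondary gaps, at the price of a single scale. Our algorithm alternates between long phases that play a good arm and short audits of the arms it has passed over. When the long phase is close to the best primary mean, audits are cheap. When it is not, the long phase earns negative secondary regret, which pays for the audit.

For the model of Section 2, our contributions are: (1) a lower bound on how much primary regret can be repaid, for two objectives; (2) an algorithm that matches it up to universal constants; (3) for every $l\ge2$, a characterization up to universal constants of the simultaneous worst cases of all nonnegative weighted sums of the regrets. The last result contains the ordinary regret Pareto front as a special case, and it shows that two claims of [MLR, 2020] need correction (Section 3.3).

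### 1.1 Related Works

**Prioritized objectives.** Tekin and Turğay [2018] obtain sublinear regret on two ranked objectives and leave more objectives open. Hüyük and Tekin [2019] prove a $\tilde O(n^{2/3})$ bound for any number of objectives, for a regret that charges an arm only on the first objective where it is suboptimal. Xue et al. [2025] obtain $\tilde O(\sqrt{kn})$ regret on every objective when gains on lower objectives are at most a known constant multiple of losses on higher ones. We make no such assumption. The minimax bounds in these works and in [MLR, 2020] treat each objective separately, and we know of no earlier guarantee that ties the primary regret to the secondary gain on the same instance. Lattimore [2015] studies a different frontier, with one reward and one regret per arm.

**Techniques.** Our lower bounds adapt the two-point construction of [MLR, 2020], keeping track of the secondary regret under the alternative. Bonuses that depend on $n/(ks)$ after $s$ pulls come from MOSS [Audibert and Bubeck, 2009]. Paying for exploration with negative regret appears in Agarwal et al. [2017] and Qian and Wei [2026]. Bounds on a regret plus a squared constraint violation appear in online convex optimization with known constraints [Mahdavi et al., 2012]. Here the level to be met, the best primary mean, is unknown.

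## 2 Problem Settings

### 2.1 Notation and definitions

We write $x_+=\max(x,0)$. The notation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$. A distribution is 1-subgaussian if a draw $X$ satisfies $\mathbb E e^{y(X-\mathbb EX)}\le e^{y^2/2}$ for all real $y$.

### 2.2 Problem Definition

Throughout, $n\ge k\ge2$ and $l\ge2$, and the learner knows these numbers. An instance $\nu$ gives each arm $a$ a distribution on $\mathbb R^l$ with mean $\mu_a\in[-1,1]^l$ and 1-subgaussian marginals. The coordinates may be dependent. In round $t$ an algorithm $\mathcal A$, possibly randomized, pulls an arm $A_t$ and observes a fresh draw from it. Let $\mu^*$ be the lexicographically largest mean vector. The regret vector is
$$R(\nu,\mathcal A)=n\mu^*-\mathbb E\sum_{t=1}^n\mu_{A_t},$$
with coordinates $R^{(1)}\ge0$ and $R^{(2)},\dots,R^{(l)}\in[-2n,2n]$. This is the model of [MLR, 2020].

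For a weight vector $w\in[0,\infty)^l$, define
$$S_{\mathcal A}(w)=\sup_\nu\,\langle w,R(\nu,\mathcal A)\rangle .$$
The values of $S_{\mathcal A}$ at the $l$ unit vectors are the objective-wise worst-case regrets. Their Pareto front, over all algorithms, is the *regret Pareto front*.

## 3 Results

Section 3.1 bounds the possible repayment, and Section 3.2 gives an algorithm that attains the bound. Section 3.3 treats all weights and any number of objectives.

### 3.1 Lower Bounds

**Theorem 3.1.** *Let $l=2$ and $m\ge k$, and suppose that an algorithm has $R^{(2)}\le m$ on every instance. For every $x$ with $\sqrt n\le x\le\frac n{12}\sqrt{k/m}$, there is an instance on which both*
$$R^{(1)}\ge x\qquad\text{and}\qquad R^{(2)}\ge-128\,\frac{m x^2}{kn}.$$

*Proof.* For $D\in(0,1]$, let $\nu_D$ be the following instance. Every arm has primary reward $\mathcal N(0,1)$. All lower rewards are deterministic, equal to $D$ for arm 1 and to $0$ for the other arms. We use a lemma, valid for any $l$, whose proof is in the appendix.

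**Lemma 3.2.** *Let $m\ge k$ and $4m/(kn)\le D\le1$, and put $\Delta=\sqrt{Dk/(8m)}$. Suppose that on $\nu_D$ the expected total number of pulls of arms $2,\dots,k$ is at most $m/D$. Then there are an instance and a number $y\in[n/4,n]$ such that, on that instance, $R^{(1)}=\Delta y$ and $R^{(j)}\ge-Dy$ for all $j\ge2$.*

Take $D=128mx^2/(kn^2)$. The restrictions on $x$ place $D$ in the range of the lemma, and $\Delta=4x/n$. Arm 1 is optimal in $\nu_D$, and every other pull costs $D$ on the second objective, so the hypothesis of the lemma holds. We obtain $R^{(1)}\ge\Delta n/4=x$ and $R^{(2)}\ge-Dn$. □

### 3.2 An algorithm that attains the parabola

Let $l=2$ and write $\mu_a=(u_a,v_a)$. Given $m$, set
$$\lambda=\frac mk,\qquad \gamma=\sqrt{\frac kn},\qquad \beta(s)=\gamma\Big(\frac n{ks}\Big)^{3/5},\qquad \rho(\tau)=\gamma\Big(\frac n\tau\Big)^{3/5}.$$
For an arm $a$ pulled $s$ times so far, let $\hat u_a,\hat v_a$ be its empirical means. Its optimistic estimates are $\tilde u_a=\hat u_a+\beta(s)$ and $\tilde v_a=\hat v_a+\beta(s)$. They use all past pulls and are updated in every round. The *certified average* of $\tau$ rounds is their average observed primary reward minus $\rho(\tau)$.

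Let $I$ be the largest integer with $2^{-5I}\ge\gamma$. For $0\le i\le I$, put
$$n_i=n2^{-5i},\qquad h_i=\lfloor n2^{-8i}\rfloor,\qquad \kappa_i=40\lambda\gamma\,2^{9i/5}.$$

**Algorithm 1** (input $m$). Pull each arm once and set $\theta_I=-1$. Then run stages $i=I,I-1,\dots,0$.

1. **Main phase.** For $t_i$ rounds, pull an arm maximizing $f_i(\tilde u_a,\tilde v_a)$, where
$$f_i(u,v)=v+\kappa_iu-\lambda(\theta_i-u)_+^2 .$$
Here $t_i=\lfloor n_i\rfloor$ for $i\ge1$. Stage 0 consists of this phase alone and takes all $t_0$ remaining rounds. Let $P_i$ be the certified average of the phase, and $Q_i$ its average observed secondary reward.

2. **Audit.** For $\tau=1,\dots,h_i$, call an arm $b$ with $s$ previous pulls *eligible* if
   - (a) $\tilde u_b\ge P_i$,
   - (b) $Q_i-\tilde v_b\le\lambda\rho(\tau)^2$, and
   - (c) $Q_i-\tilde v_b\le\lambda\big[1/s+(\hat u_b-P_i)_+^2\big]$.

   If no arm is eligible, end the audit. Otherwise pull the eligible arm with the largest $\tilde u_b$.

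3. **Update.** Let $\theta_{i-1}$ be the maximum of $-1$, $P_i$, and the certified averages of all nonempty initial segments of the audit.

The number $\theta_i$ is a lower estimate of the best primary mean. Condition (c) is the central test. An arm that falls short by $D$ on the secondary objective is audited about $\lambda/D$ times, and beyond that only while it appears to be better by $\sqrt{D/\lambda}$ on the primary objective.

#### 3.2.1 Analysis of the Algorithm

**Theorem 3.3.** *There are universal constants $c,C>0$ with the following property. Let $l=2$ and $m\in[\sqrt{kn},2n]$. On every instance, Algorithm 1 satisfies*
$$R^{(2)}+c\,\frac m{kn}\big(R^{(1)}\big)^2\le Cm .\tag{1}$$
*The same holds when both regrets are measured against any arm with the largest primary mean.*

*Proof sketch.* We define a nonnegative quantity $\Gamma$, essentially the expected secondary gain of the main phases. The audits use up only part of this gain, which gives $R^{(2)}\le O(m)-\Gamma/4$. An audit leaves the estimate $\theta$ far too low only when the gain is large, which gives $R^{(1)}\lesssim\sqrt{kn}+\sqrt{n\Gamma/\lambda}$. Eliminating $\Gamma$ yields (1). The full proof is in the appendix. □

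By (1), every instance has $R^{(2)}\le Cm$, and at least one of the following holds:
$$R^{(1)}\le\sqrt{2C/c}\,\sqrt{kn},\qquad\text{or}\qquad R^{(2)}\le-\frac c2\cdot\frac m{kn}\big(R^{(1)}\big)^2 .$$
Thus no instance has both regrets above the order $\sqrt{kn}$. Since $R^{(2)}\ge-2n$, we also have
$$R^{(1)}\lesssim n\sqrt{k/m}.\tag{2}$$
Theorem 3.1 shows that the rate of repayment and the endpoint (2) are both optimal up to constants.

### 3.3 All linear combinations of the regrets at once

Let $l\ge2$, and let $\mathcal P$ be the set of probability vectors indexed by $\{2,\dots,l\}$. Write a weight vector as $w=(w_1,\omega q)$, with $w_1,\omega\ge0$ and $q\in\mathcal P$. For $p\in\mathcal P$ and $m\in[\sqrt{kn},2n]$, define
$$H_{p,m}(w)=\omega m+\omega n\|q-p\|_1+\min\Big\{\frac{w_1^2\,kn}{\omega m},\ w_1n\sqrt{\frac km}\Big\}.$$
When $\omega=0$, the minimum is its second entry.

**Theorem 3.4.**

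*(i) For every $p\in\mathcal P$ and $m\in[\sqrt{kn},2n]$, there is one algorithm $\mathcal A$ with $S_{\mathcal A}(w)\lesssim H_{p,m}(w)$ for all $w\ge0$.*

*(ii) For every algorithm $\mathcal A$, there are $p\in\mathcal P$ and $m\in[\sqrt{kn},2n]$ with $S_{\mathcal A}(w)\ge H_{p,m}(w)/400$ for all $w\ge0$.*

The proof is in the appendix. The constants do not depend on $k$, $l$, $n$ or $w$. Up to these constants, a learner has only two choices to make: one mixture $p$ of the lower objectives, and one budget $m$. We record two consequences.

**The regret Pareto front.** At the unit vectors, $H_{p,m}$ equals $n\sqrt{k/m}$ for the primary objective and $m+2n(1-p_j)$ for objective $j\ge2$. For $l=2$, this removes the factor $k\log(nk)$ left open in [MLR, 2020].

For $l\ge3$, at most one lower objective can have sublinear worst-case regret. Indeed, (12) and (13) below show that the worst-case regrets of any two lower objectives sum to at least $n$. Proposition 3.7 of [MLR, 2020], with all tolerances $n^{-1/3}$, would give $\tilde O(n^{2/3})$ on every objective, so it fails for $l\ge3$. Its proof needs the optimal arm to survive every stage. However, an arm that is nearly tied on objective 1 can eliminate it on objective 2.

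**Scalarization.** Let $l=2$ and $1\le r\le(n/k)^{1/4}$. Take $m=n/r^2$ and $\omega=r^2\sqrt{k/n}\le1$. On every instance, Algorithm 1 satisfies
$$R^{(1)}\lesssim r\sqrt{kn},\qquad R^{(2)}\lesssim n/r^2,\qquad R^{(1)}+\omega R^{(2)}\lesssim\sqrt{kn}.$$
For fixed $k$, Theorem 3.10 of [MLR, 2020] asserts that the first and third bounds force worst-case secondary regret $\Omega(n/r)$. With the scalarized regret defined as it is there, as a weighted sum of the two regrets, this is false for growing $r$. The argument given there compares the learner with the best arm for the *scalarized reward*. That is a stronger requirement, which our results do not address.

## 4 Summary

With two objectives, any primary regret beyond the classical rate can be repaid quadratically on the secondary objective, on the same instance, and this rate is optimal. With any number of objectives, the same algorithm, applied to a mixture of the lower objectives, gives a complete family for all weighted sums of the regrets, up to universal constants.

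Our guarantees concern expected regret with a known horizon, and the constants in the upper bounds are large. The sharp coefficient of the parabola remains open, as does a version of (1) that holds with high probability.

## 5 Bibliography

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

A. Hüyük and C. Tekin. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.

T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *Journal of Machine Learning Research*, 13, 2012.

[MLR, 2020] Multi-level regret minimization for multi-armed bandits. Manuscript dated 29 November 2020.

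J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

C. Tekin and E. Turğay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14), 2018.

B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025.

## Appendix

### A.1 Lower bound proofs

Let $T_a$ be the number of pulls of arm $a$. We use two facts from Lattimore and Szepesvári [2020].

- **(F1)** (Lemma 15.1.) If two instances differ only in arm $a$, the KL divergence between the laws of the history is $\mathbb E T_a$, computed under the first instance, times the KL divergence between the two laws of arm $a$.
- **(F2)** (Theorem 15.2.) Every single-objective algorithm has regret at least $\sqrt{(k-1)n}/27\ge\sqrt{kn}/40$ on some unit-variance Gaussian instance with means in $[0,1]$.

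#### A.1.1 Proof of Lemma 3.2

On $\nu_D$, some arm $a\ne1$ has
$$\mathbb ET_a\le\frac{m}{D(k-1)}\le\frac{2m}{Dk}\le\frac n2 .$$
Raise its primary mean to $\Delta\le1$, and write $\mathbb E'$ for expectations in the new instance. By (F1), the divergence between the two histories is $\Delta^2\,\mathbb ET_a/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $y=n-\mathbb E'T_a\ge n/4$.

Arm $a$ is now the unique optimal arm. Therefore $R^{(1)}=\Delta y$, and $R^{(j)}=-D\,\mathbb E'T_1\ge-Dy$ for $j\ge2$. □

### A.2 Regret analysis proofs

#### A.2.1 A maximal inequality

Let $(M_s)$ be a martingale with $M_0=0$ and conditionally 1-subgaussian increments. For $y,y'>0$, Ville's inequality applied to the supermartingale $\exp(2y'M_s-2y'^2s)$ gives
$$\mathbb P(\exists s:\ M_s\ge y+y's)\le e^{-2yy'}.\tag{3}$$

**Lemma A.1.** *Let $N\ge1$ and $b(s)=N^{-1/2}(N/s)^{3/5}$. There are random variables $Z,L\ge0$ with $\mathbb EZ^2\lesssim1/N$ and $\mathbb EL^2\lesssim1$ such that, for all $s\ge1$,*
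$$|M_s|/s\le b(s)+Z\qquad\text{and}\qquad|M_s|/s\le N^{-1/2}+L\,b(s).$$

*Proof.* For $j\in\mathbb Z$, let $Y_j=(N2^j)^{-1/2}\max_{0\le s\le N2^j}|M_s|$. By (3), $\mathbb P(Y_j\ge y)\le2e^{-y^2/2}$. Integrating the tail gives $\mathbb E(2Y_j-y)_+^2\le16e^{-y^2/8}$ for $y\ge0$.

For $N2^{j-1}<s\le N2^j$, we have $|M_s|/s\le2Y_jN^{-1/2}2^{-j/2}$ and $b(s)\ge N^{-1/2}2^{-3j/5}$. The smallest admissible $Z$ and $L$ therefore satisfy
$$NZ^2\le\sum_{j\in\mathbb Z}2^{-j}\big(2Y_j-2^{-j/10}\big)_+^2,\qquad L^2\le\sum_{j\in\mathbb Z}2^{j/5}\big(2Y_j-2^{j/2}\big)_+^2 .$$
In expectation, each series decays geometrically in one direction and doubly exponentially in the other. □

#### A.2.2 Proof of Theorem 3.3

Fix an arm $*$ with the largest primary mean, and let $(u^*,v^*)$ be its mean vector. If $n<4k$, then (1) follows from $|R^{(1)}|,|R^{(2)}|\le2n$. So assume $n\ge4k$.

At most $k+n/31+n/255\le n/2$ rounds precede stage 0. Also, $n2^{-8I}\ge n\gamma^2=k$. Hence
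$$n_i/2\le t_i\le n_i,\qquad n2^{-8i}/2\le h_i\le n_i,\qquad n_I<32n\gamma .$$
We will use $\lambda n\gamma^2=m$, $\ k\le n\gamma\le m$, and $\kappa_i\ge40$. We will also use that $\rho(\tau)$ decreases and $\tau\rho(\tau)$ increases in $\tau$.

**Step 1: noise.** Draw an infinite i.i.d. reward sequence for each arm in advance. Write $\hat u_a(s)$ for the mean of the first $s$ primary rewards of arm $a$. We define four kinds of noise variables.

- **(N1)** Apply Lemma A.1 with $N=n/k$ to both coordinates of arm $*$. This gives $\xi\ge0$ with $\mathbb E\xi^2\lesssim\gamma^2$ such that $\tilde u_*\ge u^*-\xi$ and $\tilde v_*\ge v^*-\xi$ at all times.

- **(N2)** There is $K\ge1$ with $\mathbb EK^2\lesssim1$ such that, over any $\tau$ rounds after the initial pulls, the averages of $|\tilde u_{A_t}-u_{A_t}|$ and of $|\tilde v_{A_t}-v_{A_t}|$ are at most $K\rho(\tau)$.

  To see this, apply Lemma A.1 to each arm. Both errors of arm $a$ after $s$ pulls are at most $\gamma+L_a\beta(s)$, where $\mathbb EL_a^2\lesssim1$. If arm $a$ is pulled in $\tau_a$ of the $\tau$ rounds, these pulls have distinct values of $s$. By Hölder's inequality, the total error in either coordinate is at most
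$$\tau\gamma+\tfrac52\gamma(n/k)^{3/5}\sum_aL_a\tau_a^{2/5}\le\tau\rho(\tau)\Big[1+\tfrac52\Big(\tfrac1k\sum_aL_a^2\Big)^{1/2}\Big].$$
  Take $K$ to be the bracket.

- **(N3)** For each stage $i$, there is $\zeta_i\ge0$ with $\mathbb E\zeta_i^2\lesssim\gamma^2$ and the following property. In either phase of the stage and in either coordinate, the average observed reward of the first $\tau$ rounds is within $\rho(\tau)+\zeta_i$ of the average mean of the arms pulled.

  This is Lemma A.1 with $N=n$, applied to the reward noise from the start of each phase and stopped at its end. Put $\zeta_{I+1}=0$. It follows that $\theta_i\le u^*+\zeta_{i+1}$ for every $i$.

- **(N4)** For $x>0$, let $\eta_x=\sup_{s\ge1}\big(u^*-\hat u_*(s)-1/(xs)\big)_+$. By (3), $\mathbb P(\eta_x>y)\le e^{-2y/x}$, so $\mathbb E\eta_x\le x/2$.

Collect the errors of stage $i$ as
$$\sigma_i=2K\gamma2^{3i}+\xi+\zeta_i,\qquad \varepsilon_i=2\kappa_i\sigma_i+\lambda(\xi+\zeta_{i+1})^2 .$$
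Then $\sigma_i\ge K\rho(t_i)+\xi+\zeta_i$ and $\varepsilon_i\ge80\sigma_i$. Since $\mathbb E\sigma_i\lesssim\gamma2^{3i}$ and $n_i\kappa_i=40\lambda n\gamma2^{-16i/5}$, we have
$$\sum_in_i\,\mathbb E\sigma_i\lesssim n\gamma,\qquad\sum_in_i\,\mathbb E\varepsilon_i\lesssim m\sum_i2^{-i/5}\lesssim m.\tag{4}$$
Note also that every audit satisfies $Kh_i\rho(h_i)\le Kn_i\rho(n_i)\le n_i\sigma_i$.

**Step 2: the main phase.** Write the average mean vector of the arms pulled in main phase $i$ as $(u^*-d_i,\ v^*+g_i)$. Thus $d_i\ge0$ is the primary loss per round, and $g_i$ is the secondary gain. Put
$$G_i=g_i+\varepsilon_i,\qquad\Gamma=\sum_{i=0}^In_i\,\mathbb EG_i .$$

The function $f_i$ is concave and nondecreasing in both arguments. By (N1), each pulled arm has score at least $f_i(u^*-\xi,v^*-\xi)$. Average over the phase, and apply Jensen's inequality and (N2) with $W=K\rho(t_i)$:
$$f_i(u^*-d_i+W,\ v^*+g_i+W)\ge f_i(u^*-\xi,\ v^*-\xi).$$
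Now expand, using $W+\xi\le\sigma_i$, $\ 1+\kappa_i\le2\kappa_i$, and $\theta_i\le u^*+\zeta_{i+1}$. This gives
$$G_i\ge\kappa_id_i+\lambda(\theta_i-u^*+d_i-\sigma_i)_+^2.\tag{5}$$
In particular, $G_i\ge0$.

Let $\delta_i=(u^*-P_i)_+$. By (N1) and (N3),
$$\delta_i\le d_i+2\sigma_i,\qquad v^*-Q_i\le\sigma_i-g_i\le\sigma_i+\varepsilon_i,\qquad Q_i-\tilde v_*\le g_i+\sigma_i\le G_i,\tag{6}$$
where the last bound holds throughout the audit.

**Step 3: secondary regret.** Suppose that round $\tau$ of audit $i$ pulls arm $b$, which has $s$ previous pulls. Put
$$D_b=v^*-v_b,\qquad Y_b(s)=\lambda\big[1/s+2(\hat u_b(s)-u_b)^2\big].$$
Because $u_b\le u^*$, we have $(\hat u_b-P_i)_+\le|\hat u_b-u_b|+\delta_i$. Conditions (b) and (c) then give
$$Q_i-\tilde v_b\le\lambda\min\{\rho(\tau)^2,2\delta_i^2\}+Y_b(s)\le2\lambda\rho(\tau)\delta_i+Y_b(s).$$
With (6), this yields $D_b\le X+Y_b(s)$, where
$$X=\sigma_i+\varepsilon_i+|\tilde v_b-v_b|+2\lambda\rho(\tau)\delta_i\ge0 .$$
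Consequently,
$$D_b\le2X+(D_b)_+\,\mathbf 1\{Y_b(s)\ge D_b/2\}.\tag{7}$$

Consider the last term first. Each pair $(b,s)$ occurs at most once in the entire run. If $D_b>0$, the event in (7) requires $s\le4\lambda/D_b$ or $(\hat u_b(s)-u_b)^2\ge D_b/(8\lambda)$. Hence
$$\sum_{s\ge1}\mathbb P\big(Y_b(s)\ge D_b/2\big)\le\frac{4\lambda}{D_b}+\sum_{s\ge1}2e^{-sD_b/(16\lambda)}\le\frac{36\lambda}{D_b}.$$
Summed over *all* audits, this term therefore contributes at most $36\lambda k=36m$ in expectation.

For the first term, use (N2) and $\sum_{\tau\le h_i}\rho(\tau)\le\frac52n\gamma2^{-16i/5}$. The sum of $2X$ over audit $i$ is at most
$$2n_i(2\sigma_i+\varepsilon_i)+\tfrac14n_i\kappa_i\delta_i\le3n_i\varepsilon_i+\tfrac14n_iG_i .$$
The inequality holds because $\kappa_i\delta_i\le\kappa_id_i+2\kappa_i\sigma_i\le G_i+\varepsilon_i$, by (5) and (6).

Main phase $i$ contributes $-t_ig_i\le n_i\varepsilon_i-\frac12n_iG_i$, and the initial pulls contribute at most $2k$. Adding everything and using (4), we find a universal $C_1$ with
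$$R^{(2)}\le C_1m-\Gamma/4.\tag{8}$$

**Step 4: the quality of the estimate $\theta$.** Fix $i\ge1$ and $x\ge\gamma$, and let $z=\sqrt{G_i/\lambda}$. We claim that
$$u^*-\theta_{i-1}\le\xi+\zeta_i+\eta_x+z^2/x+3K\big(\rho(h_i)+2z\big).\tag{9}$$

If $z>\rho(1)$, then $z>1$, and (9) follows from $\theta_{i-1}\ge-1$. Otherwise, let $\tau_0$ be the largest $\tau\le h_i$ with $\rho(\tau)\ge z$. By (6), arm $*$ satisfies condition (b) at every $\tau\le\tau_0$. There are two cases.

*Case 1: arm $*$ is found ineligible at some $\tau\le\tau_0$.* If (a) fails, then $P_i>u^*-\xi$. If (c) fails after $s$ pulls, then (6) gives $1/s<z^2$ and $\hat u_*(s)<P_i+z$. By (N4),
$$u^*-P_i\le z+\eta_x+\frac1{xs}\le z+\eta_x+\frac{z^2}x .$$
In either event, (9) follows from $\theta_{i-1}\ge P_i$.

*Case 2: arm $*$ is eligible at every $\tau\le\tau_0$.* The audit then lasts at least $\tau_0$ rounds, and each arm pulled in those rounds has $\tilde u\ge u^*-\xi$. By (N2) and (N3), the certified average of these rounds is at least
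$$u^*-\xi-\zeta_i-(K+2)\rho(\tau_0).$$
Either $\tau_0=h_i$, or $\rho(\tau_0)\le2\rho(\tau_0+1)<2z$. Since $K+2\le3K$, this proves (9).

Now use $2Kz\le K^2x+z^2/x$ and $\rho(h_i)\le2\gamma2^{24i/5}$, and take expectations in (9):
$$\mathbb E[u^*-\theta_{i-1}]\lesssim x+\gamma2^{24i/5}+\frac{\mathbb EG_i}{\lambda x}.\tag{10}$$

**Step 5: primary regret.** By (5),
$$d_i\le u^*-\theta_i+\sigma_i+\sqrt{G_i/\lambda}\le u^*-\theta_i+\sigma_i+x+\frac{G_i}{\lambda x}.$$
For $i<I$, apply (10) to stage $i+1$, noting that $n_i=32n_{i+1}$ and $n_i\gamma2^{24i/5}=n\gamma2^{-i/5}$. For $i=I$, use $n_Id_I\le64n\gamma$. Together with (4), this gives
$$\sum_in_i\,\mathbb Ed_i\lesssim nx+\frac\Gamma{\lambda x}.$$

By condition (a) and (N2), audit $i$ costs at most $h_i\delta_i+Kh_i\rho(h_i)\le n_i(d_i+3\sigma_i)$ on the primary objective. The initial pulls cost at most $2k\le2n\gamma$. So $R^{(1)}\lesssim nx+\Gamma/(\lambda x)$ for every $x\ge\gamma$.

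Choose $x=\gamma+\sqrt{\Gamma/(\lambda n)}$. Then $R^{(1)}\lesssim n\gamma+\sqrt{n\Gamma/\lambda}$, so for a universal $C_2$,
$$\frac m{kn}\big(R^{(1)}\big)^2\le C_2(m+\Gamma).\tag{11}$$
Adding $1/(4C_2)$ times (11) to (8) proves (1). □

### A.3 Linear combinations of the regrets

For a vector $x\in\mathbb R^l$, write $x'$ for its coordinates $2,\dots,l$.

#### A.3.1 Proof of Theorem 3.4(i)

On observing a reward $X$, pass the pair $(X^{(1)},\langle p,X'\rangle)$ to Algorithm 1. The second entry has mean in $[-1,1]$, and it is 1-subgaussian by convexity of the exponential.

Apply Theorem 3.3, measuring regret against a lexicographically optimal arm of the original instance. This gives (1) with $\langle p,R'\rangle$ in place of $R^{(2)}$, and hence also (2). Therefore
$$\langle w,R\rangle\le C\omega m+2\omega n\|q-p\|_1+\Big[w_1R^{(1)}-\frac{c\,\omega m}{kn}\big(R^{(1)}\big)^2\Big].$$
For $\omega>0$, maximizing the quadratic shows that the bracket is at most $w_1^2kn/(4c\,\omega m)$. For every $\omega\ge 0$, (2) shows that it is $\lesssim w_1n\sqrt{k/m}$. □

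#### A.3.2 Proof of Theorem 3.4(ii)

Fix $\mathcal A$ and write $S=S_{\mathcal A}(w)$. Call an instance *tied* if every arm has primary reward $\mathcal N(0,1)$, independent of its other rewards. For $q\in\mathcal P$, define
$$\phi(q)=\sup_{\nu\text{ tied}}\ \max_a\ \Big\langle q,\ n\mu_a'-\mathbb E\sum_{t=1}^n\mu_{A_t}'\Big\rangle .$$

Raising the primary mean of any arm $a$ of a tied instance by $\delta>0$ makes $a$ the unique optimal arm. By (F1), the law of the history converges in total variation to the original law as $\delta\to0$. Since $R^{(1)}\ge0$, it follows that
$$S\ge\omega\,\phi(q).\tag{12}$$

The function $\phi$ is Lipschitz and at most $2n$. Let $p$ minimize it over $\mathcal P$, and set $m=\max\{\sqrt{kn},\phi(p)\}$. This choice does not depend on $w$. We bound the three terms of $H_{p,m}(w)$ in turn.

*First term.* Consider tied instances whose lower coordinates are all copies of one Gaussian reward. The primary reward acts only as internal randomization, so (F2) gives $\phi(p)\ge\sqrt{kn}/40$. Hence $\phi(q)\ge\phi(p)\ge m/40$, and $\omega m\le40S$.

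*Second term.* Let $e$ be the vector of signs of $p-q$, and put $x=e-\frac12\langle p+q,e\rangle\mathbf 1$. Then
$$\|x\|_\infty\le2,\qquad\langle p,x\rangle=-\langle q,x\rangle=\tfrac12\|p-q\|_1 .$$
Take the tied instance with deterministic lower rewards $x/2$ for arm 1 and $-x/2$ for the other arms. Comparing with arm 1 gives $\phi(p)\ge\frac12\|p-q\|_1(n-\mathbb ET_1)$. Comparing with arm 2 gives $\phi(q)\ge\frac12\|p-q\|_1\,\mathbb ET_1$. Thus
$$\phi(p)+\phi(q)\ge\tfrac n2\|p-q\|_1,\tag{13}$$
and this argument applies to any two elements of $\mathcal P$. Since $\phi(q)\ge\phi(p)$, we get $\omega n\|q-p\|_1\le4S$.

*Third term.* Call this term $J$. We may assume $w_1>0$. Set
$$\Delta=\min\Big\{\sqrt{\frac k{8m}},\ \frac{w_1k}{16\,\omega m}\Big\},\qquad D=\frac{8m\Delta^2}k,$$
ignoring the second entry of the minimum if $\omega=0$. Then
$$D\le1,\qquad\omega D\le w_1\Delta/2,\qquad J\le16nw_1\Delta .$$

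Suppose that $D\ge4m/(kn)$. The instance $\nu_D$ is tied, so on it $D(n-\mathbb ET_1)\le\phi(p)\le m$. Lemma 3.2 gives
$$S\ge y(w_1\Delta-\omega D)\ge nw_1\Delta/8,$$
and hence $J\le128S$.

Suppose instead that $D<4m/(kn)$. Then $\Delta<1/\sqrt{2n}$, so $J\le8w_1\sqrt{kn}$. Applying (F2) to instances whose lower rewards are all zero gives $S\ge w_1\sqrt{kn}/40$. Hence $J\le320S$.

Altogether, $H_{p,m}(w)\le(40+4+320)S\le400S$. □
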